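# Exact Rosenthal Inequalities for a Fixed Number of Independent Identically Distributed Centered Summands

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n$ and every real $p\ge5$ we find the largest $p$-th absolute moment of a sum of $n$ independent identically distributed centered real random variables with given variance and $p$-th absolute moment. It is attained by a centered binomial law. This gives the exact Rosenthal constant for each sample size and its asymptotics in $p$, uniformly in $n$. The known Poisson bound for $p\ge 5$ is the limiting case $n\to\infty$. The range of exponents is exact: for $p>2$, the binomial law is extremal for all $n$ and all values of the moments if and only if $p=4$ or $p\ge5$.

## 1. Introduction. Statement of problem.

Let $p>2$, let $\xi,\xi_1,\dots,\xi_n$ be independent identically distributed (i.i.d.) real random variables with $\mathbf E\xi=0$ and $0<\|\xi\|_p<\infty$, and let $S_n=\sum\xi_i$. Define

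$$
C_n(p)=\sup_{\xi}\frac{\|S_n\|_p}{\max\left(\|S_n\|_2,\ n^{1/p}\|\xi\|_p\right)},\tag{1}
$$

and, for $a\ge1$, the finer quantity

$$
M_n(p,a)=\sup\left\{\mathbf E|S_n|^p:\ \mathbf E\xi=0,\ \mathbf E\xi^2=1,\ \mathbf E|\xi|^p=a\right\}.\tag{2}
$$

If $n$ is arbitrary and the summands may have different laws, the supremum corresponding to (1) is the best constant $C(p)$ in Rosenthal's inequality [1]. Its order is $p/\log p$ [2].

For even $p$ one has $C(p)=\|\theta-1\|_p$, where $\theta$ is Poisson with mean 1 [6], [7]. Naimark and Ostrovsky [8] studied this norm as a function of $p$. It is asymptotic to $p/(e\log p)$. They also recorded the hypothesis that it equals $C(p)$ for all $p\ge4$. Pinelis [9] proved this for $p\ge5$, and Chen, Hu, Hu, Li, Wang and Yang [10] for $4<p<5$. Both papers give the exact bound for any prescribed sums of variances and of $p$-th moments. Both begin by passing to a compound Poisson law, so the number of summands is lost.

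In statistics and in the Monte Carlo method, $n$ is given. For *symmetric* summands the problem with fixed $n$ was solved in [3], [4], [5]: for $p\ge4$ the extremal law has three atoms $0,\pm c$.

Without symmetry we know of no earlier solution of (2). Latała [11] determined $\|S_n\|_p$ up to absolute constants. Cox and Kemperman [12] found exact bounds for $n=2$ with no condition on the variance. Binomial laws are extremal for one-sided functionals of bounded summands [13].

The difficulty is already visible at $p=6$, where

$$
\mathbf ES_n^6=na+n(n-1)\left(15\,\mathbf E\xi^4+10(\mathbf E\xi^3)^2\right)+15n(n-1)(n-2).\tag{3}
$$

The fourth moment is largest for the symmetric three-point law, whose third moment vanishes. In the Poisson limit this conflict disappears.

**We solve problems (1) and (2) for all $n$ and all real $p\ge5$. We also show that the solution does not extend to $4<p<5$, although its Poisson limit does by [10].**

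The variational starting point is classical [14], and the monotonicity in item 2 of Section 3 is taken from [9]. Hermite interpolation and the reflection of a part of a law are used for the Poisson problem in [10]. The main new step is Lemma 5, which excludes every three-point law.

## 2. Main results.

For $a\ge1$ let $q=q(p,a)$ be the unique root in $(0,1/2]$ of

$$
q^{p-1}+(1-q)^{p-1}=a\,\big(q(1-q)\big)^{p/2-1}.\tag{4}
$$

This says that the standardized Bernoulli variable with parameter $q$ has $p$-th absolute moment $a$. With $e^{2\tau}=(1-q)/q$ the equation reads $\cosh((p-1)\tau)=a\cosh\tau$, which shows uniqueness. Let $\beta$ be binomial with parameters $n,q$, and put

$$
L_n(p,a)=\frac{\mathbf E|\beta-nq|^p}{(q(1-q))^{p/2}}.
$$

**Theorem 1.** *For all $p\ge5$, $n\ge1$ and $a\ge1$,*

$$
M_n(p,a)=L_n(p,a).\tag{5}
$$

*If $p>5$ and $n\ge2$, the only extremal laws are the standardized Bernoulli law and its reflection.*

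**Theorem 2.** *For all $p\ge5$ and $n\ge1$,*

$$
C_n(p)=\frac{\|\beta-nq\|_p}{\sqrt{nq(1-q)}},\qquad q=q\left(p,n^{p/2-1}\right).\tag{6}
$$

For example,

$$
C_n^6(6)=1+15\left(1-\frac1n\right)^2+\frac{25(n-1)}{2n^2}\left(\sqrt{4n^2+5}-3\right).
$$

| $n$ | 1 | 2 | 3 | 5 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $C_n^6(6)$ | 1 | 9.70 | 17.12 | 25.09 | 32.42 | 40.08 | 41 |

**Theorem 3.** *Let $\nu=\min(n,\,p/\log p)$. As $p\to\infty$, uniformly in $n\ge1$,*

$$
C_n(p)=\nu^{1-\nu/p}\,(1+o(1)).
$$

Thus $p/\log p$ summands suffice to reach $C(p)$ asymptotically. If $n\sim cp/\log p$ with $0<c\le1$, then $C_n(p)/C(p)\to ce^{1-c}$.

**Theorem 4.** *Let $p>2$. Equality (5) holds for all $n$ and $a$ if and only if $p=4$ or $p\ge5$. For $4<p<5$ and each sufficiently large odd $n$, it fails for all $a>1$ close enough to 1.*

## 3. Auxiliary results.

**1. Notation.** Put $f(x)=|x|^p$. In this section $p>5$ unless stated otherwise.

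We treat the divided difference $[z_0,\dots,z_k]$ as a linear functional. Its nodes may repeat, but will never all coincide. The Hermite–Genocchi formula [15] states that

$$
[z_0,\dots,z_k]\varphi=\frac1{k!}\,\mathbf E\,\varphi^{(k)}\Big(\sum\lambda_jz_j\Big),\tag{7}
$$

where $\lambda$ is uniform on the standard simplex. A product of functionals means convolution: $KK'\varphi=K_xK'_y\,\varphi(x+y)$.

For a centered $W\in L_p$ put $\psi_W(x)=\mathbf E|W+x|^p$, and call such functions *admissible*. They have an absolutely continuous fifth derivative, and their sixth derivative is positive almost everywhere. Hence a product of divided differences of total order six is positive on every admissible function.

For finitely supported centered measures write $\mu\succ\mu'$ if $\mu-\mu'$ is a nonzero sum of positive multiples of third divided differences. Suppose $W,W'$ are sums of $k\ge1$ independent variables with laws $\mu\succ\mu'$ respectively. Replacing the summands one at a time gives

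$$
(\psi_W-\psi_{W'})'''>0.\tag{8}
$$

A bar denotes reflection of a measure. A centered measure $\mu$ on $\{-v,u\}$ with $u>v>0$ satisfies $\mu\succ\bar\mu$, because $\mu-\bar\mu$ has four atoms, annihilates quadratics, and is positive at $u$.

For nodes $x_1\le x_2\le x_3$ put

$$
A=x_3-x_2,\qquad B=x_2-x_1,\qquad \rho=A+B,\qquad r=B/A,
$$

$$
\Delta=[x_1,x_2,x_3],\quad D_1=[x_1,x_1,x_3],\quad D_3=[x_1,x_3,x_3],\quad \Lambda=[x_1,x_1,x_3,x_3].
$$

Let $\Delta_j=\partial\Delta/\partial x_j$ and $\Delta_{jk}=\partial^2\Delta/\partial x_j\partial x_k$ for $j\ne k$. These are obtained from $\Delta$ by doubling the indicated nodes. The usual recurrence gives

$$
D_3=\Delta+A\Delta_3,\qquad D_1=\Delta-B\Delta_1,\qquad \Delta_k-\Delta_j=(x_k-x_j)\Delta_{jk}.\tag{9}
$$

For distinct nodes,

$$
\begin{aligned}
\Delta_1F&=\frac{F'(x_1)+(1/B+1/\rho)F(x_1)}{B\rho}-\frac{F(x_2)}{AB^2}+\frac{F(x_3)}{A\rho^2},\\
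\Delta_2F&=-\frac{F(x_1)}{B^2\rho}-\frac{F'(x_2)+(1/A-1/B)F(x_2)}{AB}+\frac{F(x_3)}{A^2\rho},\\
\Delta_3F&=-\frac{F(x_1)}{B\rho^2}+\frac{F(x_2)}{A^2B}+\frac{F'(x_3)-(1/A+1/\rho)F(x_3)}{A\rho}.
\end{aligned}\tag{10}
$$

The central object is the functional

$$
\Theta\psi=(\Delta_3f)(\Delta_1\psi)-(\Delta_1f)(\Delta_3\psi)=\rho\big[(\Delta_{13}f)(\Lambda\psi)-(\Lambda f)(\Delta_{13}\psi)\big].\tag{11}
$$

It annihilates $1,x,x^2$ and $f$. It therefore describes a motion of the outer atoms of a three-point law that preserves the constraints in (2).

Suppose $0<-x_1<x_3$. Then $\Delta_3f\ge\Lambda f>0$ and $\Delta_3f>\Delta_1f$. Put

$$
t=-\Delta_1f/\Delta_3f,\qquad \alpha=\Lambda\psi/\Lambda f,
$$

so that $t>-1$. There is a polynomial $Q$ of degree at most two such that $g=\psi-\alpha f-Q$ has double zeros at $x_1$ and $x_3$. For this function,

$$
\Theta\psi=-\rho\,(\Lambda f)\,\Delta_{13}g,\qquad \Delta_{13}g=\frac{g(x_2)}{A^2B^2}\quad\text{if }x_1<x_2<x_3.\tag{12}
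$$

**2. Zeros.** Let $W\ne0$ and $g=\psi_W-\alpha f-Q$, with any real $\alpha$ and any quadratic $Q$. For $x\neq0$,

$$
g^{(4)}(x)=f^{(4)}(x)\left(\mathbf E|1+W/x|^{p-4}-\alpha\right).
$$

By strict convexity and $\mathbf EW=0$, the expectation decreases from $\infty$ to 1, with nonzero derivative, as $x$ moves from 0 to either infinity. So $g^{(4)}$ is positive near 0 and has at most one zero, a simple one, on each half-line.

By Rolle's theorem, $g$ has at most six zeros, counted with multiplicity. If it has three double zeros, then $\alpha>1$, $g(x)/x^2\to-\infty$, and $g<0$ at all other points.

**3. Two inequalities for divided differences.** For admissible $\varphi$ put

$$
P=\Delta_1D_3\varphi,\qquad T=(\Delta_1D_3-\Delta_3D_1)\varphi,\qquad G=\Delta_1\Delta_3\varphi.
$$

**Lemma 1.** *If $A\ge B\ge0$, then $0<T\le\rho G/2$ and*

$$
2P\ge\Delta_2(D_1+D_3)\varphi+(A-B)G-rT.\tag{13}
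$$

**Proof.** Put $T_{jk}=(\Delta_j\Delta_k-\Delta\Delta_{jk})\varphi$. By (9), $T=\rho T_{13}$ and

$$
2P-\Delta_2(D_1+D_3)\varphi-(A-B)G=BT_{12}-AT_{23}+\rho T_{13}.\tag{14}
$$

Take $\lambda,\lambda'$ independent and uniform on the triangle, and let $\sigma=\lambda+\lambda'$, $\delta=\lambda-\lambda'$. Differentiating (7) in the nodes and symmetrizing, we get

$$
T_{jk}=-\tfrac18\,\mathbf E\,\delta_j\delta_k\,\varphi^{(6)}(\sigma\cdot x),\qquad
G=\tfrac1{16}\,\mathbf E\,(\sigma_1\sigma_3-\delta_1\delta_3)\,\varphi^{(6)}(\sigma\cdot x).
$$

Let $\{j,k,l\}=\{1,2,3\}$. Given $\sigma$, the pair $(\delta_j,\delta_k)$ is uniform on the set

$$
|\delta_j|\le\sigma_j,\qquad |\delta_k|\le\sigma_k,\qquad |\delta_j+\delta_k|\le\sigma_l.
$$

A point of this set with $\delta_j\delta_k>0$ stays in it when $\delta_k$ changes sign. Hence $\mathbf E(\delta_j\delta_k\mid\sigma)\le0$, strictly if $\sigma_l<\sigma_j+\sigma_k$. Thus $T_{jk}>0$.

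The conditional density of $\delta_j$ is even and unimodal, so $\mathbf E(\delta_j^2\mid\sigma)\le\sigma_j^2/3$. The Cauchy–Schwarz inequality now gives $G\ge2T_{13}$.

By (14), it remains to prove $A^2T_{23}\le\rho^2T_{13}$. By continuity we may assume $B>0$. Let $\omega$ be the monic cubic with the roots $x_j+x_k$, $j<k$. Subtract from $\varphi$ its Hermite interpolant of degree five at these roots, each taken twice. This does not change $T_{jk}$. The remainder is $\omega^2h$, where $h(x)>0$ is the divided difference of $\varphi$ at those six nodes and $x$.

Write $\Delta F=\sum c_iF(x_i)$, where $c_i=\prod_{m\ne i}(x_i-x_m)^{-1}$. When $\Delta_j\Delta_k-\Delta\Delta_{jk}$ is applied to $F=\omega^2h$, the only terms that survive are

$$
\frac{c_j^2F(2x_j)+c_k^2F(2x_k)}{(x_j-x_k)^2}+c_jc_kF''(x_j+x_k).
$$

Consequently

$$
\rho^2T_{13}-A^2T_{23}=(\rho+B)^2h(2x_1)-(A-B)^2h(2x_2)+2AB\,h(x_1+x_3)+2B\rho\,h(x_2+x_3).
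$$

Up to an additive constant, $(x-x_1-x_3)h(x)$ is a fifth divided difference of $\varphi$ with one node $x$, so it increases. This gives $\rho h(2x_1)\ge(A-B)h(2x_2)$, and the last expression is positive. ∎

For $u\ge x_3$ put $D_1^u=[x_1,x_1,u]$ and $D_3^u=[x_1,u,u]$.

**Lemma 2.** *If $0\le r\le2/3$ and $u\ge x_3$, then for every admissible $\varphi$*

$$
2\Delta_1D_3^u\varphi>\Delta_2(D_1^u+D_3^u)\varphi.
$$

**Proof.** By (7), the two sides are $\frac16\mathbf E\varphi^{(5)}(Y_1+Z)$ and $\frac16\mathbf E\varphi^{(5)}(Y_2+U)$. Here the variables are independent, $Y_j$ represents $\Delta_j$, $U$ is uniform on $[x_1,u]$, and $Z$ has density proportional to $z-x_1$ on that interval.

The two sums have different means, so it suffices to show that the first is stochastically larger. We may assume $x_1=0$, $A=1$ and, by continuity, $B=r>0$. Then $Y_j\in[0,\rho]$ and $u\ge\rho$.

The quantity $u\,[\mathbf P(Y_1+Z>x)-\mathbf P(Y_2+U>x)]$ equals

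$$
\begin{aligned}
I(x)&=\mathbf E(x-Y_2)_+-\mathbf E(x-Y_1)_+^2/u&&\text{for }0\le x\le u,\\
J(y)&=2\mathbf E(Y_1-y)_+-\mathbf E(Y_1-y)_+^2/u-\mathbf E(Y_2-y)_+&&\text{for }x=u+y,\ 0\le y\le\rho.
\end{aligned}
$$

Both expressions increase with $u$. Also, $I$ is concave on $[\rho,u]$ and $I(u)=J(0)$. So it is enough to treat $u=\rho$.

The density of $Y_2$ is $3x^2/(r^2\rho)$ on $[0,r]$ and decreases on $[r,\rho]$. On $[0,r]$ we also have $\mathbf P(Y_1\le x)\le3x^2/(r\rho)$. Therefore $I''\ge0$ on $[0,r]$, and $I''$ decreases on $[r,\rho]$. Since $I(0)=I'(0)=0$ and

$$
I(\rho)=\frac{6\rho-\rho^2-2}{20\rho}>0,
$$

we get $I\ge0$.

Put $d=\rho-y$ and $s=(d-1)_+\le r$. By (7) and (10),

$$
20\rho^2J(y)=d^4\left[5(1-r)-\frac{2d}\rho\right]+\frac{\rho^2}{r}\,s^3\left[20-5(3-r)\frac sr+\frac{2s^2}{\rho r}\right].
$$

The second term is at least $20\rho s^3$. The first is at least $-\rho d^3/3$, and it is negative only when $d>\frac52(1-r^2)\ge\frac{25}{18}$. In that case $s>0.28\,d$, and $20\cdot0.28^3>1/3$. Hence $J\ge0$. ∎

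**4. A third point of contact.**

**Lemma 3.** *Let $\psi$ be admissible with $(\psi(x)-\psi(-x))'''>0$, and let $0<-x_1<x_3$. Suppose that $\Theta\psi\ge0$ for every choice of the middle node in $[x_1,x_3]$, with equality at $x_2$. Let $g$ be as in (12). Then $x_2<0$, $g''(x_3)<0$, $\Delta_jg=0$ for $j=1,2,3$, and*

$$
\Delta_2(p\psi-x\psi')\ge0,\qquad \Delta_3(p\psi-x\psi')=-\frac{x_3g''(x_3)}{A\rho}.\tag{15}
$$

**Proof.** By (12), $g\le0$ on $[x_1,x_3]$. The point $x_2$ is either an interior double zero of $g$ or an endpoint at which $g''=0$.

The odd function $g_*(x)=g(x)-g(-x)$ has positive third derivative. Hence $g_*(x)/x$ strictly increases for $x>0$, $g'''(0)>0$, and $g''(-x)\le g''(x)$ for $x\ge0$.

Suppose $0\le x_2<|x_1|$. Then $g_*(x)/x$ is nonnegative at $x_2$ (as a limit if $x_2=0$) and nonpositive at $|x_1|$. This is impossible.

Suppose $x_2\ge|x_1|$. Then $g'''(z)\ge0$ for some $z\ge x_2$. Indeed, we take $z=x_3$ if $x_2=x_3$, and use Rolle's theorem otherwise. By item 2, $g'''>0$ on $[0,z)$. Since $g''(x_2)\le0$, it follows that $g''<0$ on $(-x_2,x_2)$. This contradicts $g'(x_1)=g'(x_2)=0$.

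So $x_2<0$. In particular equality cannot occur at $x_3$, which means $g''(x_3)<0$. The zeros of $g$ give $\Delta_jg=0$.

Finally, $p\psi-x\psi'$ differs by a quadratic from $F=pg-xg'$. This function vanishes at the three nodes, and $F'(x_j)=-x_jg''(x_j)$. That gives the formula for $\Delta_3$. It also gives $\Delta_2F=x_2g''(x_2)/(AB)\ge0$ if $B>0$. If $B=0$, then $\Delta_2F=x_1g'''(x_1)/(2\rho)\ge0$. ∎

**5. Binomial sums.** Let $\eta$ be centered with values $-1$ and $u\ge1$. Let $W_k$ be a sum of $k$ independent copies of $\eta$, and put $\psi_k=\psi_{W_k}$. In items 5–7 we take $x_1=-1$ and write

$$
\Theta_k=\Theta\psi_k,\qquad \varphi=\psi_{k-1}.
$$

Thus $\Theta_k$ is a $C^1$ function of $(x_2,x_3,u)$, and $\Theta_0=0$. Direct calculation gives

$$
\begin{aligned}
\psi_k(x)-\psi_{k-1}(x)&=u\,[-1,0,u]\,\varphi(x+\cdot),\\
\partial_u\psi_k(x)&=k\,D_3^u\,\varphi(x+\cdot),\\
p\psi_k(x)-x\psi_k'(x)&=\mathbf E\,W_kf'(W_k+x)=ku\,(D_1^u+D_3^u)\,\varphi(x+\cdot).
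\end{aligned}\tag{16}
$$

Suppose that Lemma 3 applies to $\psi_k$. To differentiate $\Theta_k$, replace $\psi_k$ in (11) by $\psi_k-\alpha f$ and keep $\alpha$ fixed. Since $\Delta_jg=\Delta_{13}g=0$, we obtain

$$
\frac{\partial\Theta_k}{\partial u}=k(\Delta_3f)\,(\Delta_1+t\Delta_3)D_3^u\varphi,\qquad
\frac{\partial\Theta_k}{\partial x_3}=t\,(\Delta_3f)\,\frac{g''(x_3)}{A\rho}.\tag{17}
$$

If $x_3=u$, then by (15)–(17) the derivative along the line $x_3=u$ is

$$
\frac{d\Theta_k}{du}=k(\Delta_3f)\,\big[(1-t)P+tT\big].\tag{18}
$$

This calculation uses only the vanishing of $g$ and $g'$ at the nodes. It therefore also applies to $u=1$ and the nodes $-1,0,1$, for every $p>4$. There $t=1$, and we take $\alpha_0=\Delta_{13}\psi_k/\Delta_{13}f$. For a suitable $Q$, the even function $g_0=\psi_k-\alpha_0f-Q$ has double zeros at $0,\pm1$.

**6. Position of the middle contact.**

**Lemma 4.** *If Lemma 3 applies to $\psi_k$ with $x_3=u>1$, then*

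$$
b_1t>b_3,\qquad\text{where } b_1=5r+r^2,\quad b_3=r^2+3r-2.
$$

**Proof.** Since $x_2<0$, we have $r<1/u$. If $r\le1/5$, then $b_1+b_3<0$, and the claim follows from $t>-1$.

Let $r>1/5$ and $w=-x_2\in(0,1)$. Then $g$ has three double zeros. We first prove

$$
r^3u^p\le2-r.\tag{19}
$$

Put $h(x)=g(x)/(x+w)^2$. Apply item 2 to $g-c(x+w)^2$. It shows that $h$ takes any value $c<0$ at most four times, and two of these points lie outside $[-1,u]$. So on $[-1,u]$ the function $h$ first decreases and then increases. Moreover, $h'(w)=[-w,-w,w,w]g>0$, because $g_*'''>0$. Hence $h$ increases on $[w,u]$.

Since $g_*(x)/x$ increases and $g\le0$,

$$
g(w/u)\le g_*(w/u)\le g(w)/u\le4w^2h(uw)/u.\tag{20}
$$

The centered variable $\eta/u$ takes values in $[-u,1]$, so it is dominated by $-\eta$ in the convex order. The same then holds for $W_k/u$ and $-W_k$. Hence

$$
\chi(y)=g(-y)-u^{-p}g(uy)\tag{21}
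$$

has $\chi^{(4)}\ge0$. It has a double zero at 1, so $H(y)=\chi(y)/(1-y)^2$ is convex. As $h'(uw)\ge0$,

$$
H(w)=\frac{(u+1)^2w^2|h(uw)|}{u^pB^2},\qquad H'(w)\le H(w)\left(\frac{2u}{(u+1)w}+\frac2B\right).
$$

Compare $H(-w/u)$ with the tangent at $w$, using $w+w/u=A/u-B$ and (20):

$$
\frac{4uw^2|h(uw)|}{A^2}\le-H(-w/u)\le H(w)\left(\frac2{ur}-1\right).
$$

Thus $r^3u^p\le(2-ur)(u+1)^2/(4u^2)$, which implies (19).

We must show that $N=B\rho^2(b_1\Delta_1f+b_3\Delta_3f)$ is negative. In the expansion (10) the total coefficient of $f(x_2)$ is negative, since $rb_3<b_1$. Dropping that term gives

$$
N\le ru^p\left[b_1+b_3\left(\frac{p\rho}u-2-r\right)\right]-\left[b_1\left(p\rho-2-\frac1r\right)+b_3\right].\tag{22}
$$

As $p\rho\ge10$, the last bracket is at least $9r^2+42r-7>0$.

Suppose $b_3\le0$. Since $p\rho/u\ge5(1+r)$, the first bracket is at most $4r^3+16r^2+6r-6$. If this is nonpositive, we are done. Otherwise (19) gives $r^2N\le-R_1$, where

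$$
R_1=13r^4+50r^3-33r^2-18r+12.
$$

Suppose $b_3>0$. In (22) replace $p\rho/u$ by $z=p\rho$, and $ru^p$ by $(2-r)/r^2$. The resulting upper bound is affine in $z$ and positive at $z=2+r$. At $z=10$ it equals $-R_2/r^2$, where

$$
R_2=8r^4+50r^3+12r^2-78r+32.
$$

So it is negative for all $z\ge10$, provided $R_2>0$.

Finally,

$$
\begin{aligned}
R_1&=2(5r-3)^2(r+0.54)+(13r^4-3.6r+2.28),\\
R_2&=2(5r-3)^2(r+1.44)+(8r^4-9.6r+6.08),
\end{aligned}
$$

and each of the last two brackets has minimum greater than 1. ∎

**7. The main lemma.**

**Lemma 5.** *We have $\Theta_k>0$ for all $k\ge1$ and all $x_2\in[-1,x_3]$ in each of the following cases:*

*(a) $p>5$ and $x_3=u>1$;*

*(b) $5<p\le7$ and $3/2\le x_3\le u$.*

**Proof of (a).** At $u=1$ we have $\Lambda\psi_k=\Lambda f=0$, so $\Theta_k=0$ for every $x_2$. Let $\ell$ and $\ell_0>0$ be the derivatives of $\Lambda\psi_k$ and $\Lambda f$ along $x_3=u$ at this point. By item 2, $g_0\le0$, so $\Delta_{13}\psi_k\le\alpha_0\Delta_{13}f$ for every $x_2$. By (11),

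$$
\frac{d\Theta_k}{du}\Big|_{u=1}\ge\rho\,(\Delta_{13}f)(\ell-\alpha_0\ell_0),
$$

with equality at $x_2=0$. There the derivative is positive, by (18) and Lemma 1. Hence it is positive for all $x_2\in[-1,1]$, and (a) holds for $u$ near 1.

Suppose (a) fails for some $k\le K$. Take the least $u>1$ at which $\Theta_k=0$ for some $1\le k\le K$ and some $x_2$. By (8), Lemma 3 applies. Minimality and (18) give

$$
(1-t)P+tT\le0,\tag{23}
$$

while (13), (15) and (16) give

$$
2P\ge(A-B)G-rT.\tag{24}
$$

Let $t\le1$. By (24) and $G\ge2T/\rho$, we have $2P\ge-b_3T/(1+r)$. Lemma 4 then yields

$$
(1-t)P+tT\ge\frac{(b_1t-b_3)\,T}{2(1+r)}>0,
$$

contrary to (23).

Let $t>1$. Since $\Theta_{k-1}\ge0=\Theta_k$, the first line of (16) gives $(\Delta_1+t\Delta_3)[-1,0,u]\varphi\le0$. Also $[-1,0,u]-\Delta=|x_2|\,[-1,x_2,0,u]$. Therefore $(\Delta_1+t\Delta_3)\Delta\varphi<0$, which by (9) means

$$
P+t(P-T)<(A-tB)G.
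$$

Inequality (23) says $P\le t(P-T)$, so $2P<(A-tB)G$. Combining this with (24) and (23), we get

$$
(t-1)BG<rT\le r\,\frac{t-1}t\,P\le\frac{(t-1)BG}{2t},
$$

which is impossible.

**Proof of (b).** The number $[-1,-1,0,3/2]f$ has the sign of $1.5^{p-1}+1-2.5(p-1)$. This convex function of $p$ vanishes at 2 and is negative at 7. Since $f'''$ increases, it follows that

$$
[-1,-1,x_2,3/2]f<0\qquad\text{for }x_2\le0,\quad 5<p\le7.\tag{25}
$$

Suppose (b) fails for some $k$, and take a counterexample with the least $u$. By (a), $x_3<u$. For this $u$, continuity gives $\Theta_k\ge0$ at all permitted nodes. So Lemma 3 applies, and $r<2/3$.

If $t<0$, then $x_3>3/2$ by (25), and $\partial\Theta_k/\partial x_3>0$ by (17). Decreasing $x_3$ makes $\Theta_k$ negative, a contradiction.

If $t\ge0$, then Lemma 2, (15) and (16) give $\Delta_3D_3^u\varphi>\Delta_1D_3^u\varphi>0$. Hence $\partial\Theta_k/\partial u>0$, contrary to the minimality of $u$. ∎

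By homogeneity, Lemma 5 remains true after a common dilation of $\eta$ and the nodes.

**8. A curve of laws.** Write $F_n(\mu)=\mathbf E|S_n|^p$ when $\xi$ has law $\mu$. Let $p>4$, $a>1$ and $n\ge2$. Let $\mu_\tau$ be the centered law of variance 1 on $\{-ce^{-\tau},0,ce^\tau\}$, where

$$
c^{p-2}\cosh((p-1)\tau)=a\cosh\tau.
$$

Its $p$-th absolute moment is $a$, and its mass at 0 is $1-c^{-2}$. As $\tau$ increases from 0, $c$ decreases to 1. So this curve joins the symmetric three-point law to the two-point law.

The functional $d\mu_\tau/d\tau$ involves the values at the three nodes and the derivatives at the outer ones. It annihilates $1,x,x^2,f$, so it is a multiple of $\Theta$. The multiple is positive, because the left atom moves to the right. Therefore

$$
\operatorname{sign}\frac{d}{d\tau}F_n(\mu_\tau)=\operatorname{sign}\Theta\psi_{S_{n-1}}.\tag{26}
$$

## 4. Proof of the main results.

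**Proof of Theorem 1.** The cases $n=1$ and $a=1$ are trivial. For bounded $\xi$, the bound at $p=5$ follows by letting $p\downarrow5$. Truncation and standardization extend it to all $\xi$. So let $p>5$, $n\ge2$ and $a>1$.

*Step 1. An extremal law exists and has at most three atoms.* The centered laws with variance 1 and $\int f\,d\mu\le a$ form a weakly compact convex set. On it we maximize

$$
F_n(\mu)-n\int f\,d\mu.\tag{27}
$$

This functional is weakly continuous. Indeed,

$$
\Big|\,\big|\textstyle\sum y_i\big|^p-\sum|y_i|^p\Big|\le \mathrm{const}\cdot\sum_{i\ne j}|y_i|^{p-1}|y_j|,
$$

and the right side is bounded in $L_{p/(p-1)}(\mu^{\otimes n})$.

Let $\mu$ be a maximizer, and put $\psi=\psi_{S_{n-1}}$. Differentiation along segments shows that $\mu$ also maximizes the integral of $\psi-f$ over the same set. The value of this linear problem is finite and concave in the three constraint levels, and $(0,1,a)$ is an interior point of its domain.

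A supporting hyperplane gives $\alpha\ge1$ and a quadratic $Q$ such that

$$
g=\psi-\alpha f-Q\le0\ \text{ on }\mathbb R,\qquad g=0\ \text{ on the support of }\mu.
$$

Moreover, $\alpha=1$ unless $\int f\,d\mu=a$. By Taylor's formula and Fatou's lemma, $\psi-f$ grows at least as fast as $|x|^{p-2}$. This excludes $\alpha=1$, so $\int f\,d\mu=a$.

By item 2, $\mu$ has at most three atoms. If it has two, it is the law in the theorem. Suppose it has three atoms $x_1<x_2<x_3$. They are double zeros of $g$, so

$$
\Theta\psi=0.\tag{28}
$$

After a reflection we may assume that $x_3\ge|x_1|$, and that $x_2\le0$ if $x_3=|x_1|$.

*Step 2. The case $x_2>0$.* Write $\mu=\mu_1+\mu_2$, with centered positive measures $\mu_1$ on $\{x_1,x_3\}$ and $\mu_2$ on $\{x_1,x_2\}$.

If $x_2\ge|x_1|$, then $\mu\succ\bar\mu$. By (8), this contradicts Lemma 3.

If $x_2<|x_1|$, then $\mu_1\succ\bar\mu_1$ and $\bar\mu_2\succ\mu_2$. The laws

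$$
\mu_{s,s'}=s\mu_1+(1-s)\bar\mu_1+s'\bar\mu_2+(1-s')\mu_2,\qquad 0\le s,s'\le1,
$$

all satisfy the constraints in (2). By item 1, $\partial^2F_n(\mu_{s,s'})/\partial s\,\partial s'>0$. Hence

$$
F_n(\mu_{1,1})+F_n(\mu_{0,0})>F_n(\mu)+F_n(\bar\mu)=2F_n(\mu),
$$

again a contradiction.

*Step 3. The case $x_2=0$.* Now $\mu$ lies on the curve of item 8, before its end. Each $\mu_\tau$ is a mixture of a centered two-point law and the unit mass at 0. So, up to dilation, $\psi_{S_{n-1}}$ is a binomial mixture of $\psi_0,\dots,\psi_{n-1}$. By Lemma 5(a) and (26), $F_n$ strictly increases along the curve. Thus $\mu$ is not a maximizer.

*Step 4. The case $x_2<0$.* Let $\mu'$ be the centered law of variance 1 on $\{x_1,0,x_3\}$. It exists because $|x_1|x_3-1=\mathbf E(x_3-\xi)(\xi-x_1)>0$. The difference $\mu-\mu'$ is a positive multiple of $[x_1,x_2,0,x_3]$.

Let $\tilde\psi$ be the analogue of $\psi$ for $\mu'$, and put $\zeta=\psi-\tilde\psi$. By (8), $\zeta'''>0$.

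If $x_3=|x_1|$, then $\Lambda f=\Lambda\tilde\psi=0$ and $\Lambda\zeta>0$. By (11), this contradicts (28).

So let $x_3>|x_1|$. As in Step 3, Lemma 5(a) gives $\Theta\tilde\psi>0$. Hence (28) implies

$$
\Theta\zeta<0.\tag{29}
$$

Suppose first that $p\le7$. Since $\Delta_1\zeta$ and $\Delta_3\zeta$ are positive, (29) forces $\Delta_1f>0$. By (25), there is $y\in(\frac32|x_1|,x_3)$ with $[x_1,x_1,x_2,y]f=0$. Lemma 5(b), with $y$ as the right node, gives $[x_1,x_1,x_2,y]\tilde\psi>0$. Then

$$
\frac{g(y)}{(y-x_1)^2(y-x_2)}=[x_1,x_1,x_2,y](\tilde\psi+\zeta)>0,
$$

which contradicts $g\le0$.

Now suppose that $p\ge7$. Replacing the summands one at a time, we see that $\zeta'''(x)$ is a positive combination of terms $\mathbf E|V+Z+x|^{p-6}$. Here $V$ is centered, and $Z$ is independent of $V$ and represents $[x_1,x_2,0,x_3]$ in (7).

Because 0 is a node, $Z=\vartheta Z'$ with independent factors, where $\vartheta$ has density $3y^2$ on $[0,1]$. For $x>0$,

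$$
x^{3-p}\,\mathbf E|V+Z+x|^{p-6}=3\int_0^{1/x}y^2\,\mathbf E|1+yZ'+V/x|^{p-6}\,dy.
$$

This strictly decreases in $x$, since $|\cdot|^{p-6}$ is convex and $V$ is centered.

Form the function $\hat g=\zeta-\hat\alpha f-\hat Q$ of (12) for $\zeta$. Here $\hat\alpha=\Lambda\zeta/\Lambda f>0$. Its third derivative is positive for $x\le0$, has exactly one zero, and tends to $-\infty$ as $x\to+\infty$. By Rolle's theorem, the zeros of $\hat g$ at $x_1,x_3$ are exactly double and there are no others. So $\hat g\le0$, and (12) gives $\Theta\zeta\ge0$. This contradicts (29).

Every maximizer therefore has two atoms. ∎

**Proof of Theorem 2.** We have

$$
C_n^p(p)=\sup_{a\ge1}\frac{L_n(p,a)}{\max(n^{p/2},\,na)}.
$$

It suffices to show that $L_n$ is nondecreasing in $a$ and that $L_n/a$ is nonincreasing. The supremum is then attained at $a=n^{p/2-1}$. We may assume $n\ge2$ and, by continuity, $p>5$.

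The maximum of (27) equals $L_n-na$, and it is taken over a set that grows with $a$. This proves the first claim.

For the second, let $\xi$ be the extremal variable, with values $x_1,x_3$ and $u=x_3/|x_1|>1$. Let $g=\psi-\alpha f-Q$ be the function (12) for $\psi=\psi_{S_{n-1}}$.

The derivative of the law of $\xi$ in $a$ is a multiple of $\Lambda$, so $\partial L_n/\partial a=n\alpha$. The identity $\mathbf E\,\xi g'(\xi)=0$ reads $pL_n/n=p\alpha a+Q''$. So we need $Q''>0$.

Suppose $Q''\le0$. The convex order used in Lemma 4 then shows that the function $\chi$ defined by (21) is convex. It has a double zero at $|x_1|$, so $\chi\ge0$. But $\chi(0)=(1-u^{-p})g(0)<0$, by Lemma 5(a) and (12). ∎

**Proof of Theorem 3.** Let $q$ be as in (6), and put $\gamma=nq/(1-q)$. The left side of (4) lies between $(1-q)^{p-1}$ and $(1-q)^{p-2}$. Hence $1/2\le\gamma^{p/2-1}\le1$. By (6),

$$
C_n(p)=\gamma^{-1/2}\|X\|_p,\qquad X=\beta-\gamma(1-\beta/n),
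$$

and $\gamma\to1$ uniformly in $n$. Since $1/4\le nq\le1$ and $(1-q)^n\ge1/e$,

$$
e^{-1}(4k)^{-k}\le\mathbf P(\beta=k)\le(e/k)^k,\qquad 1\le k\le n.
$$

For the lower bound take $k=\lfloor\nu\rfloor$. On the event $\beta=k$ we have $X=k$ if $k=n$. Otherwise $X\ge k-1$ and $k=\lfloor p/\log p\rfloor$. In both cases $\|X\|_p\ge\nu^{1-\nu/p}(1+o(1))$.

For the upper bound, $|X|\le\max(1,\beta)$ gives

$$
\mathbf E|X|^p\le1+\max_{1\le x\le n}x^p(2e/x)^x.
$$

The maximum is attained at $\min(n,x_*)$, where $x_*\log(x_*/2)=p$. Since $x_*\sim p/\log p$, the $p$-th root of the right side is $\nu^{1-\nu/p}(1+o(1))$. ∎

**Proof of Theorem 4.** For $p=4$, every law in (2) gives $\mathbf ES_n^4=na+3n(n-1)$. The case $p\ge5$ is Theorem 1.

Let $2<p<4$ and $n=2$. For the centered law on $\{-1/u,u\}$, direct expansion gives $L_2-2a=O(u^{p-4})$, which tends to 0 as $a\to\infty$. On the other hand, for any $a$ there are laws in (2) converging weakly to the law of a random sign: add a rare large symmetric jump and rescale. By the continuity of (27), $M_2-2a\ge2^{p-1}-2>0$. So (5) fails for large $a$.

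Let $4<p<5$. Take $u=1$, the nodes $-1,0,1$, and $k=n-1$ in item 5. The functional $\Delta_1D_3-\Delta_3D_1$ maps $e^{zx}$ to $\frac12(\sinh z-z)^2$. We use the representation

$$
|x|^p=c_p\int_0^\infty\left(1-\frac{s^2x^2}2+\frac{s^4x^4}{24}-\cos sx\right)\frac{ds}{s^{p+1}},\qquad c_p>0,
$$

which may be differentiated twice under the integral sign. It gives

$$
T=\frac{c_p}2\int_0^\infty w(s)\cos^{n-2}s\,ds,\qquad w(s)=\frac{(s-\sin s)^2}{s^{p+1}}.
$$

The integral over $[0,\pi/2]$ is $O(n^{(p-6)/2})$, which is $o(n^{-1/2})$ because $p<5$. For odd $n$ the remaining integral equals

$$
\int_{-\pi/2}^{\pi/2}\cos^{n-2}s\,\sum_{j\ge1}(-1)^jw(\pi j+s)\,ds\ \sim\ \sqrt{\frac{2\pi}n}\,\sum_{j\ge1}(-1)^j(\pi j)^{1-p}<0.
$$

Hence $T<0$ for all large odd $n$. By (18), $\Theta_{n-1}<0$ at the nodes $-1,0,u$ whenever $u>1$ is close to 1. By (26), $F_n$ then has negative derivative at the two-point end of the curve of item 8. Therefore $M_n(p,a)>L_n(p,a)$ for all $a>1$ close to 1. ∎

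## 5. Concluding Remark.

Theorem 1 contains the Poisson bound of [9] for $p\ge5$, including the case of summands with different laws. Let $\xi_1,\dots,\xi_m$ be independent and centered, scaled so that $\sum\mathbf E\xi_i^2=\sum\mathbf E|\xi_i|^p=\lambda$. Let $\Gamma$ be the sum of their laws. Utev's comparison theorem ([3]; [9], Theorem A) states that $\mathbf E|\sum\xi_i|^p\le\mathbf E|Y|^p$, where $Y$ is compound Poisson with jump measure $\Gamma$.

Apply Theorem 1 to $n$ summands with the law $(1-m/n)\delta_0+\Gamma/n$. Their sum converges in distribution to $Y$, and $nq\to\lambda$. By Fatou's lemma,

$$
\mathbf E\Big|\sum\xi_i\Big|^p\le\mathbf E|\theta_\lambda-\lambda|^p,
$$

where $\theta_\lambda$ is Poisson with mean $\lambda$.

Two questions remain open here. The first is the value of $M_n(p,a)$ for $p<5$, $p\ne4$. The second is whether, for fixed $n$ and $p\ge5$, the binomial bound persists when the summands have different laws and only the sums of their variances and $p$-th moments are given.
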